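# A Change-of-Measure Proof of Consistency for Two-Stage Multi-Task Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage Learning-to-Defer (L2D) trains a rejector to route each query to a fixed model or to one of several experts. For multi-task models, Montreuil et al. (2025) justify this procedure with a $(\mathcal G,\mathcal R)$-consistency bound. We give a short, self-contained proof of that bound. After the data distribution is reweighted by the aggregated costs, the bound follows from one application of its hypothesis. This step uses no Bayes rejector, no pointwise consistency lemma and no concavity, and it covers every class of rejectors. We also derive the explicit transformations for the whole cross-entropy family, which the original proof imports, from the monotonicity of one integrand. Finally, we show that the input-dependent normalizer in the original statement must be read as its mean, and that the mean cannot be lowered in general.

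## 1. Introduction

A Learning-to-Defer system decides, query by query, whether a predictive model or an expert should answer (Madras et al., 2018; Mozannar & Sontag, 2020). In the *two-stage scenario* these agents are trained beforehand, and only the allocation rule is learned. The allocation cost is discontinuous in the parameters of the rule, so training minimizes a surrogate. A consistency bound then converts a guarantee on the surrogate into a guarantee on the cost.

The main theorem of Montreuil et al. (2025, Section 4.2) is such a bound for models that perform classification and regression jointly. Its proof computes the Bayes rejector, splits the conditional regret, and normalizes the costs at each input. It then invokes a pointwise form of the classification hypothesis and returns to population risks by Jensen's inequality. The explicit form of the bound is quoted from Mao et al. (2023b).

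The passage to individual inputs and back can be avoided. The hypothesis holds for *every* distribution, and there is one distribution under which deferral is ordinary classification. This paper makes three contributions.

(i) **A one-step reduction**: We prove the bound by applying the hypothesis once, to a cost-weighted distribution (Theorem 4.3). The function in the hypothesis need not be concave, and the rejector class is arbitrary.

(ii) **Explicit transformations**: We recover the transformation of every cross-entropy surrogate, with the known constants, by bounding a single integral (Theorem 4.4).

(iii) **The normalizer**: We identify the values of the $L_1$-norm of the costs for which the bound is guaranteed, and show that it can fail for all smaller values (Corollary 4.5 and Proposition 4.6).

The proofs use only elementary calculus and Jensen's inequality.

## 2. Related Work

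L2D descends from classification with a reject option (Chow, 1970). Its guarantees are commonly expressed as the $\mathcal H$-consistency bounds of Awasthi et al. (2022).

**Two-stage Learning-to-Defer.** The setting was developed by Narasimhan et al. (2022) and Mao et al. (2023a). The surrogate studied here is due to Mao et al. (2024b). They prove a bound of the same shape, including the additive term for the model, for regular rejector classes, power functions $\Gamma$ and a worst-case cost constant. Montreuil et al. (2025) treat multi-task models and scale the bound by the norm of the costs. The closest later result is the top-$k$ bound of Montreuil et al. (2026). It already uses the mean normalizer $S$ that we adopt, and it assumes a concave $\Gamma$ and a symmetric, complete and regular class. Normalization at each input, together with concavity, is also the method of Mao et al. (2024a) and Montreuil et al. (2024).

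**Cost-sensitive reductions.** Absorbing costs into the distribution is a classical idea. It is the "folk theorem" of Zadrozny et al. (2003), and Abe et al. (2004) use it for multiclass problems by expanding each example into weighted labels. Our reduction applies their idea. What we add is the observation that it also carries the minimizability gaps exactly.

**Cross-entropy transformations.** The functions $\mathcal T^\nu$ and the inequality in Theorem 4.4 are due to Mao et al. (2023b, Theorem 3.1); see Mao et al. (2023c) for a general characterization. We borrow their competitor, which moves softmax mass between two labels. Ávila Pires & Szepesvári (2016) also reduce multiclass calibration to a binary calculation, and the variational form of the binary transformation comes from Bartlett et al. (2006). Our simplification is to replace both softmax coordinates by a common value *before* optimizing. This removes the auxiliary lemmas of Mao et al. (2023b) and treats all $\nu\in[0,2)$ at once.

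## 3. Preliminaries

**Multi-task scenario.** An example $z=(x,y,t)\sim\mathcal D$ consists of an input $x\in\mathcal X$, a class $y$ and a regression target $t$. We write $\mathcal D_{\mathcal X}$ for the law of $x$. A model $g\in\mathcal G$ predicts both $y$ and $t$. Its architecture plays no role below.

For a nonnegative loss $L$ and a hypothesis $f$ in a class $\mathcal F$, let $\mathcal C_L(f,x)$ be the conditional risk at $x$. The risk, the best-in-class risk and the minimizability gap are

$$
\mathcal E_L(f)=\mathbb E_x[\mathcal C_L(f,x)],\qquad
\mathcal E_L^*(\mathcal F)=\inf_{f\in\mathcal F}\mathcal E_L(f),\qquad
\mathcal U_L(\mathcal F)=\mathcal E^*_L(\mathcal F)-\mathbb E_x\Big[\inf_{f\in\mathcal F}\mathcal C_L(f,x)\Big].
$$

Pointwise infima are taken to be measurable, as the definition of the gap requires. Consistency bounds involve these quantities only through the *regret*

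$$
\Delta_L(f):=\mathcal E_L(f)-\mathcal E_L^*(\mathcal F)+\mathcal U_L(\mathcal F)
=\mathbb E_x\Big[\sup_{f'\in\mathcal F}\big(\mathcal C_L(f,x)-\mathcal C_L(f',x)\big)\Big].
\tag{1}
$$

We use the last expression as the definition when risks are infinite.

**Consistency in classification.** Let $\mathcal A=\{0,\dots,J\}$ with $J\ge1$, and put $N=J+1$. Let $\mathcal R$ be a class of score functions $r:\mathcal X\times\mathcal A\to\mathbb R$. The prediction is $r(x)=\arg\max_j r(x,j)$, with a fixed rule for ties, and $\ell_{01}(r,x,j)=1_{r(x)\ne j}$. The class is *symmetric and complete* if $\{r(x,\cdot):r\in\mathcal R\}=\mathbb R^{N}$ for every $x$.

Write $s_j=e^{r(x,j)}/\sum_i e^{r(x,i)}$. For $\nu\ge0$, the cross-entropy surrogate is

$$
\Phi^\nu_{01}(r,x,j)=\int_{s_j}^1v^{\nu-2}\,dv=
\begin{cases}\dfrac{s_j^{\nu-1}-1}{1-\nu}&\nu\neq1,\\[6pt]-\log s_j&\nu=1.\end{cases}
\tag{2}
$$

We write $\Delta^Q_L$ for the regret under a distribution $Q$ on $\mathcal X\times\mathcal A$. Let $\Gamma^\nu:\mathbb R_+\to\mathbb R_+$ be non-decreasing, extended to $+\infty$ by its limit. An *$\mathcal R$-consistency bound* is the statement

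$$
\Delta^Q_{\ell_{01}}(r)\le\Gamma^\nu\big(\Delta^Q_{\Phi^\nu_{01}}(r)\big)\qquad\text{for all }r\in\mathcal R\text{ and all }Q.
\tag{3}
$$

## 4. Two-Stage Multi-Task L2D: A Direct Analysis

### 4.1 Formulating the Deferral Losses

We now read $\mathcal A$ as the set of agents: agent $0$ is the model $g$, and agents $1,\dots,J$ are fixed experts $m_1,\dots,m_J$. Selecting agent $j$ incurs a bounded cost $c^g_j(z)\ge0$. In Montreuil et al. (2025), $c_0^g(z)=\rho(g(x),z)$ and $c_j^g(z)=\rho(m_j(x),z)+\beta_j$, where $\rho$ is a multi-task discrepancy and $\beta_j\ge0$ is a query fee. The only feature of this form that we use is that $c^g_j$ does not depend on $g$ when $j\geq 1$.

**Definition 4.1** (True deferral loss). For $(g,r)\in\mathcal G\times\mathcal R$, let $\ell_{\mathrm{def}}(g,r,z)=c^g_{r(x)}(z)$.

**Definition 4.2** (Surrogate deferral loss). For a fixed model $g$, let

$$
\Phi^\nu_{\mathrm{def}}(r,z)=\sum_{j\in\mathcal A}\tau_j(z)\,\Phi_{01}^\nu(r,x,j),\qquad \tau_j(z)=\sum_{i\ne j}c_i^g(z).
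$$

A bar denotes conditional expectation given $x$. The mean total weight is

$$
S=\mathbb E_x\|\overline{\boldsymbol\tau}(x)\|_1=J\sum_{j\in\mathcal A}\mathbb E[c_j^g].
$$

The regrets $\Delta_{\ell_{\mathrm{def}}}(g,r)$, $\Delta_{\Phi^\nu_{\mathrm{def}}}(r)$ and $\Delta_{c_0}(g)$ are given by (1) under $\mathcal D$, for the classes $\mathcal G\times\mathcal R$, $\mathcal R$ and $\mathcal G$ respectively.

### 4.2 Consistency of the Surrogate Losses

**Reducing deferral to classification.** The main theorem transfers any bound of the form (3) to the deferral problem.

**Theorem 4.3** ($(\mathcal G,\mathcal R)$-consistency bounds). *Assume (3). Then for every distribution $\mathcal D$ and every $(g,r)\in\mathcal G\times\mathcal R$,*

$$
\Delta_{\ell_{\mathrm{def}}}(g,r)\;\le\;S\,\Gamma^\nu\!\left(\frac{\Delta_{\Phi^\nu_{\mathrm{def}}}(r)}{S}\right)+\Delta_{c_0}(g),
\tag{4}
$$

*where the first term on the right is read as $0$ if $S=0$.*

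Appendix A contains the proof. It draws the pair $(x,j)$ with probability proportional to $\overline\tau_j(x)\,\mathcal D_{\mathcal X}(dx)$. Under this law, the two classification regrets are exactly $1/S$ times the two deferral regrets with $g$ held fixed. The function $\Gamma^\nu$ enters only after all expectations have been taken, which is why concavity is unnecessary. No infimum is ever evaluated, which is why the Bayes rejector and regularity of $\mathcal R$ are unnecessary.

**Making the bound explicit.** For $\delta\in[0,1]$ and $0\le\nu<2$, put

$$
q=\frac1{2-\nu},\qquad M=\frac{(1+\delta)^q+(1-\delta)^q}{2},\qquad
\psi_\nu(\delta)=\begin{cases}\dfrac{M^{2-\nu}-1}{\nu-1}&\nu\ne1,\\[8pt]
\frac{1+\delta}2\log(1+\delta)+\frac{1-\delta}2\log(1-\delta)&\nu=1,\end{cases}
$$

with $0\log0=0$. The transformations of Mao et al. (2023b) are

$$
\mathcal T^\nu(\delta)=\begin{cases}\min\{2^{1-\nu},N^{1-\nu}\}\,\psi_\nu(\delta)&0\le\nu<2,\\[4pt]
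\dfrac{\delta}{(\nu-1)N^{\nu-1}}&\nu\ge2.\end{cases}
\tag{5}
$$

In particular, $\mathcal T^1=\psi_1$ is the log-softmax transformation. We extend the inverse $(\mathcal T^\nu)^{-1}$ by the value $1$ beyond $\mathcal T^\nu(1)$.

**Theorem 4.4** (Cross-entropy transformations). *For every $\nu\ge0$, the function $\mathcal T^\nu$ is continuous, convex and strictly increasing, with $\mathcal T^\nu(0)=0$. If $\mathcal R$ is symmetric and complete, then (3) holds with $\Gamma^\nu=(\mathcal T^\nu)^{-1}$.*

Appendix B contains the proof. The condition on $\mathcal R$ is the one in the result of Mao et al. (2023b) that the original proof quotes. Together, Theorems 4.3 and 4.4 give both the general and the explicit form of the bound.

### 4.3 Comparison with the Original Statement

Three points in the printed statement of Montreuil et al. (2025) require care. Appendix C proves the claims made here.

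**Orientation of the hypothesis.** Their theorem displays the hypothesis as $\Delta^Q_{\Phi^\nu_{01}}\ge\Gamma^\nu(\Delta^Q_{\ell_{01}})$, whereas their proof uses (3). For their choice $\Gamma^\nu=(\mathcal T^\nu)^{-1}$, the displayed hypothesis implies (3). Theorem 4.3 therefore covers both.

**The exponent.** Their appendix prints $(2-\nu)/2$ in place of $q$, which would make $\mathcal T^0$ identically zero. We use the exponent of the result they quote.

**The normalizer.** Their bound has $\|\overline{\boldsymbol\tau}(x)\|_1$ in place of $S$, although its risks are already averaged over $x$. If all risks are instead taken conditionally on $x$, it is the special case of (4) in which $\mathcal D_{\mathcal X}$ is a point mass. For population risks, every normalizer at least as large as the mean is valid.

**Corollary 4.5** (Larger normalizers). *Assume (3) with a concave $\Gamma^\nu$, such as $(\mathcal T^\nu)^{-1}$. Then (4) holds with $S$ replaced by any $S'\ge S$.*

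This covers $\sup_x\|\overline{\boldsymbol\tau}(x)\|_1$, any worst-case cost constant, and $\|\overline{\boldsymbol\tau}(x)\|_1$ at every $x$ where it is at least its mean. It also yields the asymptotic guarantee. Take a worst-case $S'$ and $\Gamma^\nu=(\mathcal T^\nu)^{-1}$. Then the deferral regret tends to zero whenever the surrogate regret and the model regret do.

No smaller normalizer is valid in general.

**Proposition 4.6** (The mean cannot be lowered). *For $\nu=1$ and $\Gamma^1=(\mathcal T^1)^{-1}$, there is an instance satisfying (3) in which (4) is an equality, and in which (4) fails when $S$ is replaced by any $S'\in(0,S)$. In this instance, $0<\|\overline{\boldsymbol\tau}(x)\|_1<S$ with probability $1/2$.*

Thus the population bound with an arbitrary $x$ in the normalizer is false as printed, and (4) is its correct form.

## 5. Conclusion

The $(\mathcal G,\mathcal R)$-consistency bound for multi-task deferral is a classification bound evaluated at one cost-weighted distribution, plus the regret of the model. Its explicit cross-entropy form follows from moving softmax mass between two agents and using the monotonicity of $v\mapsto v^{\nu-2}$. The reduction never uses the form of $\Phi^\nu_{01}$, so it applies to any nonnegative multiclass surrogate that satisfies (3).

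## References

Abe, N., Zadrozny, B., and Langford, J. An iterative method for multi-class cost-sensitive learning. In *KDD*, 2004.

Ávila Pires, B. and Szepesvári, C. Multiclass classification calibration functions. arXiv:1609.06385, 2016.

Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. Multi-class $\mathcal H$-consistency bounds. In *NeurIPS*, 2022.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

Chow, C. K. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1):41–46, 1970.

Madras, D., Pitassi, T., and Zemel, R. Predict responsibly: Improving fairness and accuracy by learning to defer. In *NeurIPS*, 2018.

Mao, A., Mohri, C., Mohri, M., and Zhong, Y. Two-stage learning to defer with multiple experts. In *NeurIPS*, 2023a.

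Mao, A., Mohri, M., and Zhong, Y. Cross-entropy loss functions: Theoretical analysis and applications. In *ICML*, 2023b. arXiv:2304.07288.

Mao, A., Mohri, M., and Zhong, Y. $\mathcal H$-consistency bounds: Characterization and extensions. In *NeurIPS*, 2023c.

Mao, A., Mohri, M., and Zhong, Y. Principled approaches for learning to defer with multiple experts. arXiv:2310.14774, 2024a.

Mao, A., Mohri, M., and Zhong, Y. Regression with multi-expert deferral. In *ICML*, 2024b. arXiv:2403.19494.

Montreuil, Y., Yeo, S. H., Carlier, A., Ng, L. X., and Ooi, W. T. Optimal query allocation in extractive QA with LLMs: A learning-to-defer framework with theoretical guarantees. arXiv:2410.15761, 2024.

Montreuil, Y., Yeo, S. H., Carlier, A., Ng, L. X., and Ooi, W. T. A two-stage learning-to-defer approach for multi-task learning. In *ICML*, 2025. arXiv:2410.15729.

Montreuil, Y., Carlier, A., Ng, L. X., and Ooi, W. T. Why ask one when you can ask $k$? Learning-to-defer to the top-$k$ experts. In *ICLR*, 2026. arXiv:2504.12988.

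Mozannar, H. and Sontag, D. Consistent estimators for learning to defer to an expert. In *ICML*, 2020.

Narasimhan, H., Jitkrittum, W., Menon, A. K., Rawat, A., and Kumar, S. Post-hoc estimators for learning to defer to an expert. In *NeurIPS*, 2022.

Zadrozny, B., Langford, J., and Abe, N. Cost-sensitive learning by cost-proportionate example weighting. In *ICDM*, 2003.

## A. Proof of Theorem 4.3

If $S=0$, all costs $c_j^g$ vanish almost surely, so $\Delta_{\ell_{\mathrm{def}}}(g,r)=0$ and (4) holds. Otherwise, define a probability distribution on $\mathcal X\times\mathcal A$ by

$$
Q(dx,j)=\frac{\overline\tau_j(x)}{S}\,\mathcal D_{\mathcal X}(dx).
$$

Its marginal has density $\|\overline{\boldsymbol\tau}(x)\|_1/S$ with respect to $\mathcal D_{\mathcal X}$. Where this density is positive, $Q(j\mid x)=\overline\tau_j(x)/\|\overline{\boldsymbol\tau}(x)\|_1$. Moving the density inside the supremum in (1) gives, for any loss $L(r,x,j)$,

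$$
S\,\Delta_L^Q(r)=\mathbb E_{x\sim\mathcal D_{\mathcal X}}\Big[\sup_{r'\in\mathcal R}\sum_{j\in\mathcal A}\overline\tau_j(x)\big(L(r,x,j)-L(r',x,j)\big)\Big].
\tag{6}
$$

For $L=\Phi^\nu_{01}$, the right side of (6) is $\Delta_{\Phi^\nu_{\mathrm{def}}}(r)$. For $L=\ell_{01}$, the sum in (6) equals $\overline\tau_{r'(x)}-\overline\tau_{r(x)}=\overline c^{\,g}_{r(x)}-\overline c^{\,g}_{r'(x)}$.

Changing the model changes only the cost of agent $0$. Hence, at each $x$ and for all $(g',r')\in\mathcal G\times\mathcal R$,

$$
\overline c^{\,g}_{r(x)}-\overline c^{\,g'}_{r'(x)}\;\le\;\Big(\overline c^{\,g}_{r(x)}-\overline c^{\,g}_{r'(x)}\Big)+\sup_{g''\in\mathcal G}\Big(\overline c^{\,g}_0-\overline c^{\,g''}_0\Big).
$$

When $r'(x)\neq0$, this uses that the last supremum is nonnegative, which holds because $g\in\mathcal G$. Take the supremum over $(g',r')$, integrate, and apply (3) to $Q$:

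$$
\Delta_{\ell_{\mathrm{def}}}(g,r)\le S\,\Delta^Q_{\ell_{01}}(r)+\Delta_{c_0}(g)\le S\,\Gamma^\nu\!\left(\frac{\Delta_{\Phi^\nu_{\mathrm{def}}}(r)}{S}\right)+\Delta_{c_0}(g).\qquad\blacksquare
$$

## B. Proof of Theorem 4.4

**The transformation.** For $\nu<2$, we first check that

$$
\psi_\nu(\delta)=\sup_{0\le\theta<1}\int_0^\theta\Big[\tfrac{1+\delta}2(1+v)^{\nu-2}-\tfrac{1-\delta}2(1-v)^{\nu-2}\Big]dv.
\tag{7}
$$

The integrand decreases in $v$. For $\delta<1$, it vanishes at the point $\theta\in[0,1)$ given by $1\pm\theta=(1\pm\delta)^q/M$, because there $(1\pm\delta)(1\pm\theta)^{\nu-2}=M^{2-\nu}$ for both signs. This $\theta$ is therefore the maximizer. For $\nu\ne1$, the integral equals

$$
\frac{\frac{1+\delta}2(1+\theta)^{\nu-1}+\frac{1-\delta}2(1-\theta)^{\nu-1}-1}{\nu-1}=\frac{M^{2-\nu}-1}{\nu-1}.
$$

For $\nu=1$, we have $\theta=\delta$ and the integral is $\psi_1(\delta)$. For $\delta=1$, both sides of (7) equal $\int_1^2v^{\nu-2}dv$.

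By (7), $\psi_\nu$ is a supremum of affine functions of $\delta$, so it is convex. It is positive for $\delta>0$, since the integrand equals $\delta$ at $v=0$. Its formula shows that it is continuous and vanishes at $0$. These properties make it strictly increasing. The same then holds for $\mathcal T^\nu$. For $\nu\geq2$, $\mathcal T^\nu$ is linear with positive slope.

**Moving softmax mass.** Fix $Q$, $r$ and $x$. Let $p_j=Q(j\mid x)$, let $a=r(x)$, and let $b$ maximize $p_j$. The conditional regret of $\ell_{01}$ at $x$ is $\delta=p_b-p_a$. Let $R$ be the conditional regret of $\Phi^\nu_{01}$ at $x$. We show that

$$
R\ge\mathcal T^\nu(\delta).
\tag{8}
$$

This is trivial if $a=b$, so assume $a\ne b$. Since $s_a$ is the largest softmax coordinate, $s_a\ge1/N$ and $s_b\le\min\{s_a,1/2\}$.

Move a mass $\mu\in[0,s_a)$ from $s_a$ to $s_b$. The result is a positive probability vector, so it is the softmax at $x$ of some $r'\in\mathcal R$. Comparing $r$ with $r'$ and using (2),

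$$
R\ge\int_0^\mu\Big[p_b(s_b+v)^{\nu-2}-p_a(s_a-v)^{\nu-2}\Big]dv.
\tag{9}
$$

**For $\nu<2$:** Let $\lambda=\min\{s_a,1/2\}$, so that $s_b\le\lambda\le s_a$ and $1/N\le\lambda\le1/2$. Take $\mu=\theta\lambda$ with $0\le\theta<1$. Because $u\mapsto u^{\nu-2}$ is decreasing, neither of the following successive changes increases the integrand in (9):

1. Replace both $s_a$ and $s_b$ by $\lambda$.
2. Add $(1-p_a-p_b)/2\ge0$ to both $p_a$ and $p_b$, which turns them into $(1-\delta)/2$ and $(1+\delta)/2$.

After rescaling $v$ by $\lambda$, we obtain

$$
R\ge\lambda^{\nu-1}\int_0^\theta\Big[\tfrac{1+\delta}2(1+v)^{\nu-2}-\tfrac{1-\delta}2(1-v)^{\nu-2}\Big]dv.
$$

By (7), $R\ge\lambda^{\nu-1}\psi_\nu(\delta)$. Since $\lambda^{\nu-1}\ge\min\{2^{1-\nu},N^{1-\nu}\}$, this proves (8).

**For $\nu\ge2$:** Now $(s_b+v)^{\nu-2}\ge v^{\nu-2}$. Letting $\mu\uparrow s_a$ in (9) gives

$$
R\ge(p_b-p_a)\,\frac{s_a^{\nu-1}}{\nu-1}\ge\frac{\delta}{(\nu-1)N^{\nu-1}},
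$$

which is (8).

**Averaging.** Integrate (8) under $Q$. Jensen's inequality gives $\Delta^Q_{\Phi^\nu_{01}}(r)\ge\mathcal T^\nu\big(\Delta^Q_{\ell_{01}}(r)\big)$, and applying $(\mathcal T^\nu)^{-1}$ yields (3). $\blacksquare$

## C. Proofs for Section 4.3

Appendices A and B do not depend on this section.

**Orientation of the hypothesis.** We have $\mathcal T^\nu(1)\le1$. This is clear for $\nu\ge2$, and for $\nu<2$,

$$
\mathcal T^\nu(1)\le2^{1-\nu}\int_1^2v^{\nu-2}dv=\int_{1/2}^1u^{\nu-2}du\le\int_{1/2}^1u^{-2}du=1.
$$

By convexity, $\mathcal T^\nu(u)\le u$ on $[0,1]$, so $\Gamma^\nu=(\mathcal T^\nu)^{-1}$ satisfies $\Gamma^\nu(u)\ge u$ there. The displayed hypothesis then gives $\Delta^Q_{\ell_{01}}\le\Gamma^\nu(\Delta^Q_{\ell_{01}})\le\Delta^Q_{\Phi^\nu_{01}}$. By monotonicity, $\Delta^Q_{\ell_{01}}\le\Gamma^\nu(\Delta^Q_{\ell_{01}})\le\Gamma^\nu(\Delta^Q_{\Phi^\nu_{01}})$, which is (3). $\blacksquare$

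**Proof of Corollary 4.5.** If $S=0$, the left side of (4) is zero. If $0<S\le S'$, concavity and $\Gamma^\nu(0)\ge0$ give $\Gamma^\nu(u/S')\ge(S/S')\,\Gamma^\nu(u/S)$ for all $u\geq0$. Replacing $S$ by $S'$ therefore cannot decrease the right side of (4). $\blacksquare$

**Proof of Proposition 4.6.** Let $x$ be uniform on $\{1,2\}$, let $J=1$ and $\mathcal G=\{g\}$, and let $\mathcal R$ contain all score functions. Then (3) holds by Theorem 4.4.

Take the costs $(c^g_0,c^g_1)=(3x,x)$. They arise as absolute regression errors when $t=0$, the model predicts $3x$, the expert predicts $x$, and $\beta_1=0$. Let $r\equiv0$, with ties resolved in favor of agent $0$. For the opposite rule, exchange the two costs.

Here $\overline{\boldsymbol\tau}(x)=(x,3x)$, so $\|\overline{\boldsymbol\tau}(x)\|_1=4x$ and $S=6$. The conditional surrogate risk is minimized at the softmax vector $(1/4,3/4)$. Hence

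$$
\Delta_{\ell_{\mathrm{def}}}(g,r)=3,\qquad\Delta_{c_0}(g)=0,\qquad
\Delta_{\Phi^1_{\mathrm{def}}}(r)=6\Big(\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\Big)=6\,\mathcal T^1(\tfrac12),
$$

and both sides of (4) equal $3$.

Now replace $S$ by $S'\in(0,6)$. If $S'<3$, the right side is below $3$ because $\Gamma^1\le1$. If $3\le S'<6$, note that $\mathcal T^1$ is strictly convex, with second derivative $1/(1-\delta)^2$, and vanishes at $0$. Therefore $\mathcal T^1(3/S')>(6/S')\,\mathcal T^1(1/2)$, which gives

$$
S'\,\Gamma^1\!\left(\frac{6\,\mathcal T^1(1/2)}{S'}\right)<3.
$$

In particular, the bound fails for $S'=\|\overline{\boldsymbol\tau}(1)\|_1=4$. $\blacksquare$
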